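# Phase-Oblivious Process Scheduling for Heterogeneous Multi-core Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— The optimum preemptive schedule for a system of big and small cores is computed from each process's total running time on the two core types, assuming that its speedup is the same throughout its execution. We ask whether the resulting completion time can still be promised when processes have arbitrary hidden phases. We assume free preemption, speedups between 1 and $F$, and a scheduler that knows the totals and observes only completions. For deterministic schedulers, the best factor that can be guaranteed over all core counts is exactly $2\sqrt F/(1+\sqrt F)$, however often they migrate processes. Randomization removes this barrier. Cutting the optimum schedule at $k$ random instants and shuffling the pieces gives an expected relative overrun of $O(F\log C/k)$ on $C$ cores, regardless of the number and lengths of the phases. For fixed $F\ge2$ and equally many big and small cores, the best worst-case expected overrun with $k\ge4$ migrations per core is $\Theta(\min\{1,\log C/k\})$.

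## 1. INTRODUCTION

A heterogeneous multi-core (HEMC) system lets a process move between fast *big* cores and efficient *small* cores. The benefit of a big core is measured by the scaling factor (SF), the small-core time divided by the big-core time. Chen and Tsay [1] compute the minimum completion time $t^f$ of a workload from one SF and one running time per process. They note that the SF of a real program changes from phase to phase, and they leave phases to future work.

Phases can invalidate the schedule even when the profiled totals are exact. Both processes in Table 1 take 100 units on a big core and 150 on a small core. With one core of each type, $t^f=120$, and an optimum schedule starts $P_1$ on the big core and swaps the processes at time 60. At time 120, however, each process still needs $13\frac13$ units even on a big core.

| | First phase (big, small) | Second phase (big, small) | Total |
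|---|---|---|---|
| $P_1$ | 60, 60 | 40, 90 | 100, 150 |
| $P_2$ | 40, 90 | 60, 60 | 100, 150 |

Table 1: Two processes whose totals conceal their phases

The usual response is to detect or predict the phases. We ask instead whether a scheduler can keep the promise $t^f$ without learning them at all. Suppose that there are $C$ cores, that preemption is free, and that every phase has an SF in $[1,F]$. We prove the following.

1. **The benchmark.** If the phases are known, $t^f$ is always achievable. It is therefore the worst-case optimum over all workloads with the given totals (Proposition 1).
2. **Deterministic schedulers.** If only completions are observed, the best factor over $t^f$ that can be guaranteed for all core counts is exactly $2\sqrt F/(1+\sqrt F)$ (Theorem 2).
3. **Cut-and-shuffle.** A random timetable with at most $(k+3)C$ migrations has expected relative overrun at most $96F(\ln C+8)/k$ (Theorem 4).
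4. **Optimality.** For $F\ge2$ and equally many big and small cores, every scheduler that observes only completions and makes at most $kC$ migrations has worst-case expected overrun $\Omega(\min\{1,\log C/k\})$ (Theorem 5).

The rate $1/k$ is better than the $1/\sqrt k$ usually associated with random sampling. It also holds when the phases are as short as the time slices, or shorter. Informally, any variation of the SF that adds noise to a process's progress also speeds the process up on average, and this gain pays for the noise.

Section 2 reviews related work. Section 3 develops the schedulers, and Section 4 proves the randomized lower bound. Section 5 concludes.

## 2. RELATED WORK

For processes of constant speed, optimum preemptive scheduling is well understood. McNaughton [2] solved the case of identical cores, and Lawler and Labetoulle [3] solved the case of unrelated cores by linear programming. For two core types, Chwa et al. [4] and Chen and Tsay [1] give combinatorial algorithms that end with a wrap-around packing. These guarantees rely on each process advancing at a fixed rate on each core type.

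Practical schedulers respond to phases by monitoring performance [5] or by analyzing code [6]. Lottery scheduling [7] assigns time slices at random and has been applied to HEMCs [8]. These works evaluate their schedulers experimentally. Lindermayr et al. [9] prove guarantees for inaccurately predicted speeds. Their objective is weighted completion time, each job has a constant speed on each machine, and their ratios grow linearly with the prediction error. We know of no earlier bound that tends to $t^f$ uniformly over all hidden phase structures.

Several of our tools have precedents. Random intervals are a familiar protection against synchronization with a workload [10, 11]. Common Lyapunov functions are standard for switched linear systems [12]. The comparison of uniform spacings with independent exponential variables is in the spirit of Diaconis and Freedman [13], and our lower bound uses Yao's averaging argument [14]. We prove the specific estimates we need.

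## 3. PHASE-OBLIVIOUS SOLUTIONS

In this section, we define the model and then proceed from known phases to hidden ones.

There are $B\ge1$ big cores, $S\ge1$ small cores, and $N$ sequential processes, all available at time 0. Let $C=B+S$. A process is the interval $[0,1]$ together with positive step functions $\tau^b,\tau^s$ satisfying
$$\tau^b(u)\le\tau^s(u)\le F\tau^b(u).$$
Advancing from position $u$ to position $v$ on core type $c\in\{b,s\}$ takes time $\int_u^v\tau^c$. The finitely many steps are the *phases*, and the totals are $T^c=\int_0^1\tau^c$. A process is *uniform* if its SF is constant. Preemption is free, and a schedule makes finitely many switches in any bounded period.

The value $t^f$ of [1] is the least $t$ for which there are big-core times $\alpha_i\ge0$ and small-core times $\beta_i\ge0$ with
$$\frac{\alpha_i}{T_i^b}+\frac{\beta_i}{T_i^s}=1,\qquad \alpha_i+\beta_i\le t,\qquad \sum_i\alpha_i\le Bt,\qquad \sum_i\beta_i\le St. \tag{1}$$

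A *phase-oblivious* scheduler knows $B$, $S$, $F$ and the totals. During execution it observes only completions. The workload is fixed before the scheduler's random choices. A *timetable* is an assignment of cores fixed in advance, in which a core idles if its process has finished. A *migration* is a change of core type by a process. If the last process finishes at time $M$, the *overrun* is $\max\{0,M/t^f-1\}$.

We say that a process earns *credit* $d/T^c$ by running for time $d$ on type $c$. Advancing by $du$ consumes credit $\rho^c(u)\,du$, where
$$\rho^c=\tau^c/T^c,\qquad \int_0^1\rho^c=1.$$
A uniform process finishes when its credit reaches 1, as does any process that stays on one core type. Other processes may need more or less.

Execution is also *monotone*: starting further ahead, or receiving additional slices of time, never leaves a process further behind.

### A. The Base Timetable

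We first recall the structure of the solution in [1, 4], with a short proof. Take a solution of (1) with $t=t^f$. Call a process *split* if $\alpha_i,\beta_i>0$, and *long* if $\alpha_i+\beta_i=t^f$.

Suppose two split processes are not long. Transfer big-core time from the one with the smaller ratio $T^s/T^b$ to the other, adjusting their small-core times to preserve their credits. Neither the small-core load nor the receiver's total time increases. Stop when the donor becomes long or either process ceases to be split. Repeating this leaves at most one split process that is not long. Since the total running time is at most $Ct^f$, at most $C$ processes are split.

List the long split processes first, then the remaining split process, and then the others. On a circle of circumference $t^f$, lay out the big-core times consecutively clockwise from 0, and the small-core times consecutively counterclockwise from 0. Each point is covered by at most $B$ big arcs and $S$ small arcs. All predecessors of a split process are long, so its two arcs leave the same point in opposite directions and do not overlap.

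Opening the circle at 0 gives the *base timetable*. It has length $t^f$, offers every process credit 1, and splits at most $C$ processes. Each process has at most three *runs*, meaning maximal time intervals on one core type.

### B. Scheduling with Known Phases

Imagine that each process continuously receives the shares $\alpha/t^f$ of a big core and $\beta/t^f$ of a small core. Put $x=\alpha/T^b$. By convexity, its speed at position $u$ is
$$\frac1{t^f}\left(\frac{x}{\rho^b(u)}+\frac{1-x}{\rho^s(u)}\right)\ge\frac{1}{t^f\,\bigl(x\rho^b(u)+(1-x)\rho^s(u)\bigr)}.$$
Integrating the reciprocal shows that the process finishes by time $t^f$.

Divide time at the finitely many instants when some process ends a phase in this imaginary execution. In each resulting interval, run a copy of the base timetable scaled to fit. Every process then makes the same progress as in the imaginary execution. Conversely, every schedule for uniform processes satisfies (1). This identifies the benchmark.

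**Proposition 1.** *Among all workloads with given totals, the largest optimum completion time is $t^f$.*

### C. Deterministic Scheduling with Hidden Phases

Let $\kappa=2\sqrt F/(1+\sqrt F)$, and stretch the base timetable by the factor $\kappa$. Consider a process with $f=T^s/T^b$, so that $T^b=\alpha+\beta/f$ and $T^s=f\alpha+\beta$. Whatever its phases, it finishes if
$$\kappa(\alpha+\beta)\ge T^s\qquad\text{or}\qquad\kappa(\alpha+\beta/F)\ge T^b.$$
If both conditions failed, we would have $f\alpha>\kappa\alpha+(\kappa-1)\beta$ and $\beta/f>\kappa\beta/F+(\kappa-1)\alpha$. Multiplying these and applying the Cauchy–Schwarz inequality gives
$$\alpha\beta>\bigl(\kappa/\sqrt F+\kappa-1\bigr)^2\alpha\beta=\alpha\beta,$$
a contradiction. Hence the stretched timetable always suffices.

For the converse, take $N=C$ processes with $T^b=1$ and $T^s=\sqrt F$. Let $p=B/C$. Equal shares in (1) give
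$$t^f\le\frac1{p+(1-p)/\sqrt F}.$$
Simulate any deterministic phase-oblivious scheduler until the time
$$t^*=\min\left\{\sqrt F,\ \frac1{p+(1-p)/F}\right\}.$$
Declare a process complete as soon as its accumulated big-core time $a$ and small-core time $b$ satisfy $a+b/F=1$ or $a+b=\sqrt F$. If it is unfinished at $t^*$, extend its history on a small core until this happens.

At the moment of declaration, in either case,
$$a+b/F\le1\le a+b,\qquad a+b\le\sqrt F\le Fa+b.$$
Thus there are $f_1,f_2\in[1,F]$ with $f_1a+b=\sqrt F$ and $a+b/f_2=1$. Make each interval spent on a big core a phase with SF $f_1$, and each interval spent on a small core a phase with SF $f_2$. This workload has the announced totals and reproduces the simulation.

If all processes finished by a time $M<t^*$, each would satisfy $a+b/F=1$. Summing would give $C\le(B+S/F)M$, which contradicts $M<t^*$.

As $p\to1/(1+\sqrt F)$, we have $t^*\to\sqrt F$, while the upper bound on $t^f$ tends to $(1+\sqrt F)/2$. We have proved the following.

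**Theorem 2.** *For SFs in $[1,F]$, the stretched base timetable finishes by $\kappa t^f$, where $\kappa=2\sqrt F/(1+\sqrt F)$, with at most $2C$ migrations. No deterministic phase-oblivious scheduler guarantees a smaller factor for all $B$ and $S$, regardless of its number of migrations.*

For example, with $F=9/4$, two big cores and three small cores, the best deterministic guarantee is an overrun of exactly 20%.

### D. Running One Process on Independent Random Slices

We begin the randomized analysis with an idealized case. One process receives an infinite sequence of independent slices, of finitely many kinds. A slice is of kind $j$ with probability $\pi_j>0$. The kind determines the core type, and hence a credit density $\rho_j$. A slice of kind $j$ carries exponentially distributed credit with mean $m_j$. Suppose that $m_j\le1/\gamma$ for all $j$, where $\gamma>0$, and define
$$\omega_j=\frac{\pi_jm_j}{\sum_l\pi_lm_l},\qquad w=\sum_j\omega_j\rho_j .$$

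Fix a destination $v$. Let $f_j(u)$ be the expectation of $e^{\gamma Y}$, where $Y$ is the credit consumed in going from $u$ to $v$, given that the current slice is of kind $j$. This is finite because $Y$ is bounded. Put
$$a=\sum_j\pi_jf_j,\qquad \bar f=\sum_j\omega_jf_j.$$
As the position advances, a slice of kind $j$ ends at rate $\rho_j/m_j$. Therefore $f_j(v)=1$, the functions $f_j$ are continuous, and inside each phase
$$-f_j'=\rho_jh_j,\qquad\text{where } h_j=\gamma f_j+\frac{a-f_j}{m_j}. \tag{2}$$

The densities $\rho_j$ can change arbitrarily, so we need a potential that does not depend on them. We use
$$U=\sum_j\frac{\omega_j}{m_j}(f_j-a)^2-\gamma\sum_j\omega_jf_j^2+2\gamma\bar f^{\,2}.$$
Expanding the squares shows that
$$U=\sum_j\omega_j\left(\frac1{m_j}-\gamma\right)(f_j-a)^2+\gamma(a-\bar f)^2+\gamma\bar f^{\,2}.$$
In particular,
$$U\ge\gamma\bar f^{\,2},\qquad U\ge\gamma a^2/2,\qquad U(v)=\gamma. \tag{3}$$

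Since $\omega_j/m_j$ is proportional to $\pi_j$, we have $\sum_j(\omega_j/m_j)(f_j-a)=0$. Differentiating the first expression for $U$ therefore gives $\partial U/\partial f_j=2\omega_j(2\gamma\bar f-h_j)$. By (2), (3), and the inequality $h(2y-h)\le y^2$,
$$-U'=2\sum_j\omega_j\rho_j\,h_j(2\gamma\bar f-h_j)\le2\gamma^2\bar f^{\,2}w\le2\gamma wU.$$
Integration gives $U(u)\le\gamma\exp(2\gamma\int_u^vw)$. The expectation of $e^{\gamma Y}$ with a fresh first slice is $a(u)$, so (3) yields our key estimate.

**Lemma 3.** *Under the independent slices above, with all $m_j\le1/\gamma$, the credit $Y$ consumed between any two fixed positions $u<v$ satisfies*
$$\mathbb E\,e^{\gamma Y}\le\sqrt2\,\exp\left(\gamma\int_u^vw\right).$$

The proof uses only that the $\rho_j$ are positive step functions. It therefore also applies to a process read backward.

### E. Running $N$ Processes by Cutting and Shuffling

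Independent slices do not preserve the total time offered to each process. The following *cut-and-shuffle* timetable does.

1. Cut the base timetable, across all cores, at $k\ge1$ independent uniform instants in $[0,t^f]$.
2. Give the $k+1$ pieces independent uniform labels in $[0,1]$, and run them in increasing order of label.
3. From time $t^f$ onward, give every split process a core of its own.

Step 3 is possible because at most $C$ processes are split. The other processes finish by $t^f$ without migrating. Each split process migrates at most $k+3$ times.

Scale time so that $t^f=1$, and fix a split process. Let $D$ be the small-core time of its unfinished part at time 1. We will show that, for every $z>0$,
$$\Pr(D>12Fz)\le620\,e^{-kz/8}. \tag{4}$$
The plan is to apply Lemma 3 forward to the beginning of the timetable and backward to its end.

We may assume $12Fz<T^s$. Put
$$\theta=z/T^b<1/12,\qquad K=1/2-\theta,\qquad\gamma=kT^b/2.$$
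Thus $K\ge5\theta$ and $\gamma\theta=kz/2$. Let $v$ be the position from which the remaining small-core time is $12Fz$. The remaining big-core time is then at least $12z$. Since $T^s\le FT^b$,
$$\int_0^v\rho^b\le1-12\theta,\qquad\int_0^v\rho^s\le1-12\theta. \tag{5}$$
We must bound the probability that the process fails to reach $v$ by time 1.

*1) Discarding sparse runs.* Let the process have $r\le3$ runs. Run $j$ has length $d_j$ and receives $n_j$ cuts. Call it *dense* if $n_j>kd_j/2$, and *sparse* otherwise.

By the Chernoff bound, a fixed set of runs of total length $d$ receives at most $kd/2$ cuts with probability at most $e^{-kd/8}$. Hence the sparse runs have total length at most $z$, except with probability $2^re^{-kz/8}$.

From now on, condition on counts $n_j$ for which this holds. The dense runs carry total credit $X\ge1-\theta$. Within each run, the cuts are independent and uniform, and different runs are independent.

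*2) Discarding end gaps.* The cuts divide a dense run into two end gaps and $n_j-1$ *inner pieces*. Each inner piece is a whole piece of the timetable.

An end gap exceeds $y$ with probability at most $e^{-n_jy/d_j}\le e^{-ky/2}$, so its length $Z$ satisfies $\mathbb Ee^{kZ/4}\le2$. By Cauchy–Schwarz, the two end gaps of a run satisfy $\mathbb Ee^{k(Z_1+Z_2)/8}\le2$. Thus the end gaps of all dense runs have total length at most $z$, except with probability $2^re^{-kz/8}$. Outside that event, the inner pieces carry credit at least $1-2\theta=2K$.

*3) Comparing with independent slices.* Call an inner piece *early* if its label is below $3/4$. We compare the early pieces with those of an ideal model. In that model, each dense run $j$ independently produces pieces whose labels form a Poisson process of rate $n_j$ on $(0,\infty)$. Their lengths are independent exponentials with mean $d_j/n_j$.

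In label order, the ideal pieces are slices of the form studied in Section 3.D. Here $\pi_j$ is proportional to $n_j$, and
$$m_j\le\frac{d_j}{n_jT^b}<\frac1\gamma,\qquad\sum_jn_jm_j=X.$$

Consider one dense run, rescaled to length 1, with $n$ cuts. Suppose it has $\ell$ early pieces, and put $s=n-\ell\ge1$. Write $G(n)=n!\,e^n/n^n$. Stirling's bounds give $2\pi n\le G(n)^2\le e^2n$ for $n\ge1$.

The real count $\ell$ has distribution $\mathrm{Bin}(n-1,3/4)$, while the ideal count is Poisson with mean $3n/4$. The ratio of their probabilities is
$$\frac{4s}{n}\,G(n)\,\frac{e^{-n/4}(n/4)^s}{s!}\le\frac{4s}{n}\,\frac{G(n)}{G(s)},$$
because $e^{-y}y^s$ is largest at $y=s$.

Given $\ell$, the labels have the same distribution in both models and are independent of the lengths. Let $L$ be the sum of the lengths. Uniform spacings are exchangeable, so the real lengths in label order have density $\frac{n!}{s!}(1-L)^s$ on $L<1$. The ideal density is $n^\ell e^{-nL}$. Their ratio is largest at $1-L=s/n$, where it equals $G(n)/G(s)$.

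The complete likelihood ratio for one run is therefore at most
$$\frac{4s}{n}\,\frac{G(n)^2}{G(s)^2}\le\frac{4e^2}{2\pi}<5.$$
By independence of the runs, any event determined by the early pieces has at most $5^r$ times its ideal probability.

*4) Meeting in the middle.* Define $w$ from the ideal model as in Section 3.D. It depends only on the process and the counts $n_j$. Choose $v'$ with $\int_0^{v'}w=\int_{v'}^vw$. By (5), both integrals are at most $1/2-6\theta=K-5\theta$.

Say that the *forward pass fails* if the early pieces carry less than $K$ credit, or if their first $K$ units of credit do not take the process from 0 to $v'$.

In the ideal model, the credit $Q$ of the early pieces satisfies
$$\mathbb Ee^{-\gamma Q/4}=\exp\left(-\sum_j\frac{3n_j}4\cdot\frac{\gamma m_j/4}{1+\gamma m_j/4}\right)\le e^{-3\gamma X/20}\le e^{-3\gamma K/10}.$$
Markov's inequality gives $\Pr(Q<K)\le e^{-\gamma K/20}\le e^{-kz/8}$. By Lemma 3, reaching $v'$ takes more than $K$ credit with probability at most $\sqrt2e^{-5\gamma\theta}\le\sqrt2e^{-kz/8}$. Hence the real forward pass fails with probability at most $(1+\sqrt2)5^re^{-kz/8}$.

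Define the *backward pass* symmetrically. It takes the inner pieces with labels above $1/4$, in decreasing order, and moves the process backward from $v$ to $v'$. The same bound applies.

Suppose that neither pass fails and that the inner pieces carry at least $2K$ credit. Their first $K$ and last $K$ units are then disjoint. The first $K$ units take the process to $v'$. Reversing the backward pass shows that a final portion of the last $K$ units takes it from $v'$ to $v$. By monotonicity, the actual execution reaches $v$.

The total failure probability is at most
$$\bigl(2\cdot2^r+2(1+\sqrt2)5^r\bigr)e^{-kz/8}.$$
Since $r\le3$, this proves (4). The overrun is at most the largest $D$ among the split processes. Taking a union bound and integrating the tail gives the main result.

**Theorem 4.** *For all $B,S,k\ge1$ and every workload with SFs in $[1,F]$, cut-and-shuffle makes at most $(k+3)C$ migrations, and for all $y>0$,*
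$$\Pr\left(\text{overrun}>\frac{96Fy}{k}\right)\le620\,Ce^{-y},\qquad\mathbb E[\text{overrun}]\le\frac{96F(\ln C+8)}{k}.$$

The algorithm does not use $F$ and does not react to completions. Beyond computing the base timetable, it only needs to sort $k$ instants and permute the pieces.

## 4. WORST-CASE EVALUATION

We now show that both the rate $1/k$ and the factor $\log C$ are necessary, even for schedulers that react to completions.

### A. Workload Setup

Let $B=S=C/2$ and $N=C$, and let $k\ge1$ be an integer. Every process has $T^b=1$ and $T^s=3/2$. The cores supply credit at a total rate of $5C/6$, and equal shares are feasible, so $t^f=6/5$. Put
$$g=\frac1{3000k},\qquad r=\min\bigl\{k,\max\{1,\lfloor(\ln C)/11\rfloor\}\bigr\},\qquad\zeta=rg.$$
Then
$$\frac{1}{66000}\min\left\{1,\frac{\ln C}{k}\right\}\le\zeta\le\frac1{3000}. \tag{6}$$

A uniform process has $\tau^b\equiv1$ and $\tau^s\equiv3/2$. A *perturbed* process differs from it only on $2r$ non-overlapping windows, each of length $4g$ and starting at a multiple of $g$. On $r$ *slow* windows $\tau^b=5/4$, and on $r$ *fast* windows $\tau^b=3/4$. The totals are unchanged, and all SFs lie in $\{6/5,\,3/2,\,2\}$. In any execution, a perturbed process consumes total credit between $1-\zeta$ and $1+\zeta$.

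The family $\mathcal P$ of perturbed processes has at most $\binom{3000k}{r}^2$ members. Hence
$$q:=\binom{20k}{r}^2\Big/|\mathcal P|\ \ge\ (19/3000)^{2r}\ge e^{-11r},$$
and so $Cq\ge e^{-11}$. Let $c_0=e^{-11}/1000$ and $\varepsilon=c_0/(Cq)\le1/1000$. Independently, make each process a uniformly random member of $\mathcal P$ with probability $\varepsilon$, and uniform otherwise.

We will use one accounting inequality. Suppose process $i$ spends total times $a_i$ and $b_i$ on big and small cores. Its running time is $\ell_i=a_i+b_i$, and its credit is $c_i=\frac23\ell_i+\frac13a_i$. Since $\sum_i a_i\le CM/2$,
$$\sum_ic_i\le\frac23\sum_i\ell_i+\frac{CM}6. \tag{7}$$

### B. Behavior Before the First Completion

Consider a phase-oblivious scheduler that makes at most $kC$ migrations in expectation on each of these workloads. No process can finish before time 1, so the schedule on $[0,1)$ depends only on the scheduler's random choices. With probability at least $1/2$, it contains at most $2kC$ migrations. Fix random choices with this property.

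Call a process *mixed* if it spends at least $1/10$ on each core type before time 1. Suppose first that fewer than $C/2$ processes are mixed. There are two possibilities.

- Some process spends less than $1/10$ on big cores before time 1. Then $a_i\le M-0.9$, so $1-\zeta\le c_i\le M-0.3$.
- At least $C/2$ processes spend less than $1/10$ on small cores before time 1. For these, $\ell_i=c_i+b_i/3\le0.7+\zeta+M/3$. Apply this to $C/2$ of them and use $\ell_i\le M$ for the rest. Then (7) gives $M\ge69/55-24\zeta/11$.

In both cases $M\ge5/4$, whichever workload is drawn.

We may therefore assume that at least $C/2$ processes are mixed. At most $C/4$ processes migrate more than $8k$ times before time 1. Call the mixed processes with at most $8k$ such migrations *exposed*. There are at least $C/4$ of them.

Parametrize the execution of an exposed process before time 1 by its accumulated credit. This axis consists of at most $9k$ intervals, each on one core type, and each type accounts for credit at least $1/15$. Divide the axis into cells of length $5g$. For each core type, at least
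$$\frac{1}{75g}-18k\ge20k$$
cells lie entirely on that type. Fix $20k$ big cells and $20k$ small cells.

Choose $r$ of the big cells and $r$ of the small cells. Suppose a chosen cell starts at credit $y$ and is preceded by $j$ chosen big cells. Place a window at position $y-jg$, slow if the cell is big and fast if it is small.

By induction, the process enters each window exactly at the start of its cell. Indeed, a slow window consumes credit $5g$ on a big core, a fast window consumes $4g$ on a small core, and elsewhere credit equals distance. The windows do not overlap and lie in $[0,1]$. The resulting process needs total credit exactly $1+\zeta$, whatever happens after time 1.

Call an exposed process *trapped* if its phases arise in this way. The windows determine the chosen cells, so distinct choices give distinct members of $\mathcal P$. Each exposed process is therefore trapped with probability exactly $\varepsilon q=c_0/C$.

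### C. The Resulting Overrun

Call a perturbed process that is not trapped a *decoy*. By Markov's inequality, there are at most $C/100$ decoys with probability at least $9/10$. Condition on such a set of decoys and on their phases.

At least $C/5$ exposed processes are not decoys, and we call them *candidates*. Each candidate is independently trapped with a probability between $c_0/C$ and $2c_0/C$, and is otherwise uniform. Let $t_0=6/5-\zeta/2$, and consider the *reference execution*, in which no candidate is trapped.

*Case 1: at least $C/10$ candidates finish by $t_0$ in the reference execution.* Let $H$ be their number, and write $M=6/5+\Delta$. We have
$$\sum_i c_i\ge C-\zeta C/100,\qquad \sum_i\ell_i\le(C-H)M+Ht_0.$$
Substitution in (7) gives
$$\left(\frac{5C}6-\frac{2H}3\right)\Delta\ge\left(\frac H3-\frac C{100}\right)\zeta\ge\frac{C\zeta}{50}.$$
The coefficient of $\Delta$ lies in $(0,C)$, so $\Delta\ge\zeta/50$. The reference execution occurs with probability at least $1-2c_0\ge1/2$.

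*Case 2: at least $C/10$ candidates are unfinished at $t_0$ in the reference execution.* With probability at least $(C/10)(c_0/C)(1/2)=c_0/20$, exactly one candidate is trapped and it is one of these. The scheduler then sees the same completions as in the reference execution through time $t_0$. At that time the trapped process has credit below 1. It needs $1+\zeta$ and earns credit at rate at most 1, so $M\ge t_0+\zeta=6/5+\zeta/2$.

Combining all cases, the overrun is at least $\zeta/60$ with probability at least $\frac12\cdot\frac9{10}\cdot\frac{c_0}{20}$. By averaging, the same holds for some fixed workload. Together with (6), this proves the lower bound.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $F\ge2$, $B=S=C/2$ and $k\ge1$. For every randomized phase-oblivious scheduler that makes at most $kC$ migrations in expectation, there is a workload of $C$ processes on which, with probability at least $c$, the overrun is at least*
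$$c\,\min\left\{1,\frac{\ln C}{k}\right\}.$$

Given a budget of $kC$ migrations with $k\ge4$, we may use either Theorem 4 with $k-3$ cuts or Theorem 2, whose overrun is below 1. Thus, for fixed $F\ge2$ and $B=S$, the optimum worst-case expected overrun is $\Theta(\min\{1,\log C/k\})$.

## 5. CONCLUSIONS AND FUTURE WORK

With bounded SFs and free preemption, whole-process profiles suffice to approach the completion time $t^f$ of [1], whatever the hidden phases. A deterministic scheduler that observes only completions can be forced to lose a constant factor, which we determined exactly. Cutting and shuffling the timetable makes the loss vanish. For fixed $F\ge2$ and equally many big and small cores, it does so at the optimal rate in the number of migrations.

Our guarantees are relative to $t^f$, and a scheduler that knows favorable phases may finish earlier. We have not optimized the constants in Theorems 4 and 5 or run experiments. The best dependence on $F$ in the randomized bound remains open. It is also open whether a scheduler that knows the phases can always meet $t^f$ exactly with a number of migrations bounded in terms of $C$ alone.
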